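# Measurement Complexity of Robust Sparse Recovery via a Pair of Sparsity-Inducing Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sparse signal can be separated from outliers by minimizing one sparsity-inducing penalty on the signal plus another on the outliers. We ask how the number of measurements depends on this pair. For Gaussian matrices we give a scalar criterion that is necessary and sufficient, up to absolute constants, for uniform recovery with any pair. We then characterize the best sensing matrix in the same sense. One matrix of half rank is order optimal for all pairs at once, and it succeeds with pairs for which every matrix of full row rank fails. Finally, for saturating weakly convex penalties and entries bounded away from zero, we find the exact Gaussian threshold under high undersampling, together with the optimal tuning.

**Index Terms**—Compressed sensing, Double null space property, Outliers, Weakly convex, Phase transition

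## I. INTRODUCTION

A $k_1$-sparse signal $x\in\mathbb R^N$ is observed through
$$y=Ax+e,$$
where $A\in\mathbb R^{M\times N}$ is known and $e$ is a $k_2$-sparse vector of outliers. Yang, Shen, Ma, Chen, Gu and So [1] proposed to estimate both vectors by
$$P_1:\quad \min_{\tilde x,\tilde e}\ J(\tilde x,\tilde e)=F(\tilde x)+G(\tilde e)\quad\text{s.t.}\quad y=A\tilde x+\tilde e .$$
The sparsity-inducing penalties $F$ and $G$ may differ, and we absorb the regularization parameter $\lambda$ into $F$. They analyzed $P_1$ through the Double Null Space Property (DNSP) and called its weakly convex case $P_2$.

Having two penalties raises a question that ordinary compressed sensing does not: *which penalties can be used together, and how many measurements does a given pair need?*

A single penalty never does worse than the $\ell_1$ norm [2]. Properties 3 and 4 of [1] assert the analogue for pairs, and conclude that $O(k_1\ln(N/k_1)+k_2)$ Gaussian measurements suffice for every $F$ and $G$. We will see that these assertions fail in that generality. The answer depends on how the two penalties compare at every scale.

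### A. Prior Work

For two $\ell_1$ norms, recovery was proved in [3]. Li [4] obtained $M=O(k_1\ln(N/M)+k_2)$ by weighting the signal by about $\sqrt{\ln(N/M)}$. General convex penalties are treated in [5], and the largest outlier fraction tolerated by the $\ell_1$ loss in [6]. Sufficient conditions for non-convex pairs appear in [1], [7], [8]. We know of no matching necessary and sufficient condition for general pairs.

Without outliers, $\ell_p$ minimization needs on the order of $k(1+p\ln(N/k))$ measurements. The upper bound is due to Chartrand and Staneva [9], and the lower bound for all matrices to Foucart, Pajor, Rauhut and Ullrich [10]. Both rely on the homogeneity of $\ell_p$. A weakly convex penalty has the same null space constant as $\ell_1$ [11], so its advantage appears only on restricted classes of signals. Typical-case thresholds for the log-sum penalty are computed by statistical-physics methods in [12].

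Our proofs use several known ideas:

- bounds on restricted singular values as in [13];
- the quotient property [14] and Maurey's sampling argument (see [15]);
- the volume argument of [10] and the superposition of codewords at geometric scales from [16];
- Kashin subspaces [17], used as real error-correcting codes in the spirit of [18];
- the second moment method as used in vector balancing [19].

### B. Main Contribution

1) For Gaussian matrices and arbitrary pairs, we characterize uniform recovery by two scalar ratios $\Gamma_1$ and $\Gamma_2$ (Theorem 1). This gives the measurement complexity of the $\ell_p$-$\ell_p$ problem for every $p$ and $\lambda$. It also shows that the two weakly convex parameters of $P_2$ should be unequal.

2) For arbitrary matrices with normalized columns, we show that a bound on $\Gamma_1$ is unavoidable. A rank-deficient design replaces the bound on $\Gamma_2$ by $k_2\le cM$ (Theorem 2). As a by-product, the lower bound of [10] extends, with the right order, to every sparseness measure.

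3) For $P_2$, we find the exact threshold when the nonzero entries have magnitude at least $s$ (Theorem 3). With weakly convex parameter $\eta_1$ on the signal and optimal tuning, it is
$$M\sim 2k_1\Big(1+\frac{\ln(N/M)}{\ln(\eta_1s)}\Big)+2k_2. \tag{1}$$

All results concern global minimizers. No claim is made about algorithms for finding them.

### C. Organization

Section II collects definitions. Sections III and IV treat $P_1$ with Gaussian and arbitrary matrices, respectively. Section V gives the threshold of $P_2$, and Section VI concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Notations

The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $\chi_i$ is the $i$th coordinate vector. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/M)$ entries.

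Throughout, $N\ge 2M$ and $M\ge C_*\ln N$ for a large absolute constant $C_*$. We put
$$q=N/M,\qquad L=\lceil\log_2q\rceil,\qquad n=M/L .$$

Two standard facts are used repeatedly. First, a feasible problem $\min\{\|z\|_1:Az=y\}$ has an $M$-sparse solution. Second, if the columns of $A$ have norm at most $K$, then the signs of the entries of any $z$ can be chosen so that $\|Az\|_2\le K\|z\|_2$. This follows by averaging over random signs.

### B. Sparsity-Inducing Penalties

**Definition 1** ([1], [2]) A *sparseness measure* is an even function $f\not\equiv0$ with $f(0)=0$, such that $f$ is non-decreasing on $[0,\infty)$ and $f(t)/t$ is non-increasing on $(0,\infty)$.

We take $F(z)=\sum_if(z_i)$ and $G(z)=\sum_ig(z_i)$ for sparseness measures $f$ and $g$. For real $k>0$ define
$$\Phi_k(\sigma)=kf(\sigma/\sqrt k),\qquad \Psi_k(\sigma)=kg(\sigma/\sqrt k),$$
and set $\Phi_0=\Psi_0=0$. These are the costs of a vector of norm $\sigma$ with $k$ entries of equal magnitude.

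**Property 1** The following hold, and likewise for $g,G,\Psi$.

1) $f$ is subadditive and positive away from $0$, and $f(at)\le\max(1,a)f(t)$ for $a\ge0$.

2) If $0<k\le k'$, then $\sqrt{k'/k}\,\Phi_k\le\Phi_{k'}\le(k'/k)\Phi_k$.

3) If $z$ is $k$-sparse and $\|z\|_1\le\sqrt k\sigma$, then $F(z)\le2\Phi_k(\sigma)$. In particular, this holds for $k$-sparse $z$ with $\|z\|_2\le\sigma$.

**Proof:** The first two items follow from the monotonicity of $f(t)$ and $f(t)/t$. For the third, sum the inequality $f(z_i)\le(1+|z_i|/s)f(s)$ over the support, with $s=\sigma/\sqrt k$. ∎

The weakly convex penalty used in [1] is the minimax concave penalty (MCP)
$$f_\eta(t)=\frac{f_1(\eta t)}{\eta},\qquad f_1(t)=\begin{cases}|t|-t^2,&|t|\le1/2,\\ 1/4,&|t|>1/2.\end{cases}$$
With this choice, $P_2$ is the case $f=\lambda f_{\eta_1}$, $g=f_{\eta_2}$.

### C. Double Null Space Property

A pair $(x,e)$ is *recovered* if it is the unique minimizer of $P_1$ for $y=Ax+e$. The matrix $A$ is *$(k_1,k_2)$-exact* if every pair with $\|x\|_0\le k_1$ and $\|e\|_0\le k_2$ is recovered. Here $k_1\le N$ and $k_2\le M$ are non-negative integers.

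**Definition 2** ([1]) The double null space constant $\tilde\gamma$ is the least number in $[0,\infty]$ such that
$$J(u_S,v_T)\le\tilde\gamma\,J(u_{S^c},v_{T^c})$$
whenever $Au+v=0$, $|S|\le k_1$ and $|T|\le k_2$.

**Property 2** If $\tilde\gamma<1$, then $A$ is $(k_1,k_2)$-exact. If $A$ is $(k_1,k_2)$-exact, then $\tilde\gamma\le1$.

**Proof:** For $x,e$ supported on $S,T$, subadditivity gives
$$J(x+u,e+v)-J(x,e)\ge J(u_{S^c},v_{T^c})-J(u_S,v_T).$$
Conversely, $(u_S,v_T)$ and $-(u_{S^c},v_{T^c})$ produce the same measurements. ∎

## III. THEORETICAL ANALYSIS OF $P_1$ WITH GAUSSIAN MATRICES

### A. Cost Profile

**Definition 3** For integers $0\le\ell\le L$, let
$$H_\ell(\sigma)=\sum_{0\le j<\ell}\Phi_n(2^{-j}\sigma)+\mathbf 1_{\{\ell<L\}}\,\Psi_M(2^{-\ell}\sigma).$$
The *cost profile* of $(f,g)$ is $H=\min_\ell H_\ell$. Define
$$\Gamma_1=\sup_{\sigma>0}\frac{\Phi_{k_1}(\sigma)}{H(\sigma)},\qquad \Gamma_2=\sup_{\sigma>0}\frac{\Psi_{k_2}(\sigma)}{H(\sigma)} .$$

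The profile is the price of explaining an arbitrary measurement vector of norm $\sigma$. About $n$ columns suffice to halve the residual. After $\ell$ halvings, the rest can be charged to $G$. After $L$ halvings, about $M$ columns are in use, and an exact fit costs only a constant factor more.

By Property 1, $H$ is non-decreasing, $H(a\sigma)\le aH(\sigma)$ for $a\ge1$, and
$$\Phi_M(2^{-L}\sigma)\le L\,\Phi_n(2^{-L}\sigma)\le H_L(\sigma). \tag{2}$$

### B. Recovery Criterion

**Theorem 1** With probability at least $1-\exp(-cM)$, a Gaussian matrix $A$ satisfies the following simultaneously for all $f,g,k_1,k_2$.

1) If $\Gamma_1+\Gamma_2\le c$, then $\tilde\gamma\le1/2$, so $A$ is $(k_1,k_2)$-exact.

2) If $A$ is $(k_1,k_2)$-exact, then $\Gamma_1+\Gamma_2\le C$.

**Proof:** See Appendices A and B.

Dividing $k_1$ and $k_2$ by $a\ge1$ divides $\Gamma_1$ and $\Gamma_2$ by at least $\sqrt a$. Theorem 1 therefore determines the recoverable sparsities up to a constant factor that does not depend on the penalties.

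### C. Concrete Pairs

The rate stated in [1, Property 4] holds for every $g$, provided that $f$ is matched to it.

**Corollary 1** Let $f(t)=L\,g(t/\sqrt L)$. On the event of Theorem 1, $A$ is $(k_1,k_2)$-exact whenever $M\ge C(Lk_1+k_2)$.

**Proof:** Here $\Phi_n=\Psi_M=H$, so $\Gamma_1\le\sqrt{k_1/n}$ and $\Gamma_2\le\sqrt{k_2/M}$. ∎

For $g(t)=|t|$, this gives the weight of [4]. The next result gives the price of every other weight and exponent.

**Corollary 2** Let $f=\lambda|t|^p$ and $g=|t|^p$ with $0\le p\le1$, where $|t|^0=\mathbf 1_{\{t\ne0\}}$. Put $\nu=\lambda^{2/(2-p)}$, $\omega=\max(1,pL)$ and
$$M_*=(\nu k_1+k_2)\max(1,\omega/\nu).$$
On the event of Theorem 1, $M\ge CM_*$ is sufficient for $(k_1,k_2)$-exactness, and $M\ge cM_*$ is necessary.

**Proof:** See Appendix C.

The best choice is $\nu=\omega$. For $p=\lambda=1$ we get $M_*=L(k_1+k_2)$, so each outlier costs a logarithmic number of measurements. Thus [1, Property 4] fails even for two $\ell_1$ norms.

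**Corollary 3** Consider $P_2$ with the MCP, on the event of Theorem 1.

1) If $\lambda=\eta_2/\eta_1=\sqrt L$, then $A$ is $(k_1,k_2)$-exact for $k_1\le cn$ and $k_2\le cM$.

2) Suppose $A$ is $(k_1,k_2)$-exact with $k_1\ge\epsilon n$ and $k_2\ge\epsilon M$, where $0<\epsilon\le1$. Then both $\lambda$ and $\eta_2/\eta_1$ lie between $c_\epsilon\sqrt L$ and $C_\epsilon\sqrt L$, with constants depending only on $\epsilon$.

**Proof:** See Appendix C.

In particular, as $N/M\to\infty$, the choice $\eta_1=\eta_2$ cannot attain the rate of the weighted $\ell_1$-$\ell_1$ problem, whatever $\lambda$ is used.

## IV. OPTIMAL SENSING MATRIX FOR $P_1$

A large $\Gamma_1$ means that a signal has a cheaper false explanation. A large $\Gamma_2$ means the same for a vector of outliers. Only the second failure can be avoided by a better design.

**Theorem 2**

1) Let $A$ be any matrix whose columns have norm at most $1$. If $A$ is $(k_1,k_2)$-exact with $k_1\ge1$, then $\Gamma_1\le C$ and $k_2<M/2$.

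2) There is an $M\times N$ matrix $A'$ of rank $\lceil M/2\rceil$, with columns of norm at most $1$, such that for all $f,g,k_1,k_2$ the conditions $\Gamma_1\le c$ and $k_2\le cM$ imply $\tilde\gamma\le1/2$.

**Proof:** See Appendix D.

Thus, if any normalized matrix is $(k_1,k_2)$-exact for some pair of penalties, with $k_1\ge1$, then $A'$ is $(\lfloor ck_1\rfloor,\lfloor ck_2\rfloor)$-exact for that pair.

**Remark 1** The loss of rank is essential. Suppose $A$ has rank $M$ and is exact with $k_2\ge1$. Write $\chi_1=Az$. Comparing $(0,t\chi_1)$ with $(tz,0)$ gives $g(t)\le F(tz)$, so $g/f$ is bounded. Hence the pair $f=\sqrt Lf_\eta$, $g=|t|$ fails for every matrix of full row rank, already with one outlier. For this pair $\Phi_n\le\Psi_M$, so $H\ge\Phi_n$. Therefore $A'$ succeeds for all $k_1\le cn$ and $k_2\le cM$.

**Remark 2** Comparing $(t\chi_1,0)$ with $(0,tA\chi_1)$ shows that $f/g$ is bounded whenever any matrix is exact with $k_1\ge1$. For $f=\lambda|t|$ and $g=|t|^p$ with $p<1$, every matrix therefore has $\tilde\gamma\ge1$. This contradicts the upper bound in [1, Property 3].

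The same proofs settle the problem without outliers.

**Corollary 4** Let $k_f$ be the largest $k$ for which some $M\times N$ matrix makes every $k$-sparse $x$ the unique minimizer of $F(z)$ subject to $Az=Ax$. Then
$$k_f\asymp\frac ML\,\kappa(f),\qquad \kappa(f)=\inf_{s>0}\sum_{0\le j<L}\frac{f(2^{-j}s)}{f(s)} .$$

**Proof:** See Appendix D.

For $f=|t|^p$ we have $\kappa\asymp\min(1/p,L)$, which recovers [9], [10]. Other rates also occur. For example, $f(t)=1/\ln(3+1/|t|)$ has $\kappa\asymp\ln(1+L)$.

## V. SHARP THRESHOLD OF THE WEAKLY CONVEX PROBLEM $P_2$

Near the origin, a weakly convex penalty behaves like a multiple of $\ell_1$. To measure its benefit, we keep the nonzero entries away from zero.

Fix sparseness measures $f,g$ that are continuous at $0$ and constant on $[\tau,\infty)$ for some $\tau>0$. The MCP and SCAD penalties are examples. Let $w=f(\tau)/g(\tau)$ be the ratio of their plateau heights.

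**Theorem 3** Fix $\beta>0$, $\rho_1>0$ and $\rho_2\ge0$. Let $\mathcal X$ consist of the pairs with $\|x\|_0\le\rho_1M$ and $\|e\|_0\le\rho_2M$ whose nonzero entries have magnitude at least $q^\beta$. Put $w_*=1+1/\beta$ and
$$\Theta=w_*\rho_1+\rho_2+(w\rho_1+\rho_2)\max(1,w_*/w).$$
Let $A$ be Gaussian, and let $M\to\infty$ and $q\to\infty$. With probability tending to $1$:

1) if $\Theta<1$, every pair in $\mathcal X$ is recovered;

2) if $\Theta>1$, some pair in $\mathcal X$ is not a minimizer for its own measurements.

**Proof:** See Appendix E.

For the MCP, $w=\lambda\eta_2/\eta_1$. Multiplying $\eta_1$ and $\eta_2$ by a common factor is equivalent to multiplying $(x,e)$ by that factor. The theorem therefore covers entries of magnitude at least $s$, with $\eta_1s=q^\beta$ and with $\lambda$ and $\eta_2/\eta_1$ fixed.

The quantity $\Theta$ is minimized at $w=w_*$, uniquely so when $\rho_2>0$. The optimal tuning is thus
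$$\frac{\lambda\eta_2}{\eta_1}=1+\frac{\ln(N/M)}{\ln(\eta_1s)},$$
and the resulting threshold is (1). In this regime $P_2$ recovers a number of signal entries proportional to $M$. By Corollary 2, the $\ell_1$-$\ell_1$ problem recovers only $O(M/L)$, and by homogeneity a lower bound on the entries does not help it.

## VI. CONCLUSION

Up to absolute constants, one cost profile determines the measurement complexity of every pair of sparsity-inducing penalties, both for Gaussian matrices and for the best normalized matrix. Gaussian matrices require the two penalties to be balanced in both directions. A design of half rank removes one of these requirements. For saturating penalties and large entries, the exact threshold depends on the penalties only through the ratio of their plateaus. Whether an efficient algorithm can reach this threshold is left open.

## APPENDIX A
## ESTIMATES FOR GAUSSIAN MATRICES

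Put $U_m=4\sqrt{1+(m/M)\ln(3N/m)}$. For $m\le M$ we have $U_m\le U_M\le C\sqrt L$.

**Lemma 1** With probability at least $1-\exp(-cM)$, a Gaussian matrix has the following properties.

1) $\|Az\|_2\le U_m\|z\|_2$ for all $1\le m\le M$ and all $m$-sparse $z$.

2) If $m\ge1$, $m+|T|<M$ and $z$ is $m$-sparse, then $\|(Az)_{T^c}\|_2\ge\delta\|z\|_2$, where
$$\ln\frac1\delta=\frac{m\ln(3NU_m/m)+4M}{M-m-|T|}.$$

3) Every $y\in\mathbb R^M$ equals $Az$ for some $z$ with $\|z\|_1\le C\sqrt n\|y\|_2$.

4) The first $\lceil M/2\rceil$ entries of each column have norm at most $1$.

**Proof:** A fixed submatrix with $m\le M$ columns has norm above $2+t$ with probability at most $\exp(-Mt^2/2)$ [15, Ch. 9]. There are at most $(3N/m)^m$ such submatrices. Taking $t^2=2+2(m/M)\ln(3N/m)$ proves item 1.

For a fixed unit vector $z$, let $Y=(Az)_{T^c}$. Markov's inequality gives
$$\mathbb P(\|Y\|_2\le\epsilon)\le\exp(M/2)\,\mathbb E\exp\Big(-\frac{M\|Y\|_2^2}{2\epsilon^2}\Big)\le\exp(M/2)\,\epsilon^{M-|T|}.$$
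On each support of size $m$, take a $(\delta/U_m)$-net of the unit sphere with at most $(3U_m/\delta)^m$ points. For fixed $m$ and $T$, the probability that some net point has $\|Y\|_2\le2\delta$ is at most
$$10^M(3NU_m/m)^m\,\delta^{M-m-|T|}=10^M\exp(-4M).$$
Sum over the at most $M2^M$ choices of $(m,T)$, and pass from the nets to the spheres using item 1. This proves item 2.

Item 3 is the $\ell_1$-quotient property of Gaussian matrices. For $N\ge2M$ it holds with probability at least $1-\exp(-cM)$ [14], [15, Ch. 11]. Item 4 follows from the chi-square tail bound and $M\ge C_*\ln N$. ∎

Let $b=\lfloor n/4\rfloor\ge n/8$. For $m=jb$ with $1\le j\le L$, we have $m\le M/4$ and $\ln(3NU_m/m)\le CL$. Also $U_b\le C$. Hence there is an absolute constant $K\ge2$ such that
$$\|Az\|_2\le K\|z\|_2\qquad\text{if }\|z\|_0\le b, \tag{3}$$
$$\|(Az)_{T^c}\|_2\ge K^{-j}\|z\|_2\qquad\text{if }\|z\|_0\le jb,\ 1\le j\le L,\ |T|\le M/2. \tag{4}$$

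## APPENDIX B
## PROOF OF THEOREM 1

We work on the event of Lemma 1. The first lemma bounds the cost of null vectors from below. The second bounds the cost of explaining a measurement from above.

**Lemma 2** Let $u\ne0$ and $|T|\le M/2$. Put $\sigma=\max(\|u\|_2,\|Au\|_2)$ and $r=\|(Au)_{T^c}\|_2$. Then
$$H(\sigma)\le C\big(F(u)+\Psi_M(r)\big).$$
If $r=0$, then $H_L(\sigma)\le CF(u)$.

**Proof:** Split $u$ into blocks $u^1,u^2,\dots$ of $b$ entries, in decreasing order of magnitude. Put $a_i=\|u^i\|_2$ and $E_j=\sum_{i>j}a_i$. Every entry in block $i-1$ has magnitude at least $a_i/\sqrt b$, so
$$\sum_{i\ge2}\Phi_n(a_i)\le8\sum_{i\ge2}\Phi_b(a_i)\le8F(u). \tag{5}$$

For $1\le j\le L$, inequalities (3) and (4) give $\|u^1+\dots+u^j\|_2\le K^j(r+KE_j)$. Therefore
$$\sigma\le KE_0\le K\sqrt j\,K^j(r+KE_j)+KE_j\le K^{4j}(r+E_j).$$
Fix an absolute integer $d$ with $2^d\ge4K^4$, and put $s_j=2^{-dj}\sigma$. Then $r+E_j\ge4^js_j$.

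Let $t$ be the largest $j\in\{1,\dots,L\}$ with $s_j\ge r$, and let $t=0$ if there is none. For $1\le j\le t$ we have $E_j\ge2^js_j$. There are two cases.

- If $a_{j+1}\ge s_j$, then $\Phi_n(s_j)\le\Phi_n(a_{j+1})$.
- Otherwise $a_i<s_j$ for all $i>j$, so $\Phi_n(a_i)\ge(a_i/s_j)\Phi_n(s_j)$. Summing over $i>j$ gives $\Phi_n(s_j)\le2^{-j}\sum_{i\ge2}\Phi_n(a_i)$.

Adding these bounds and using (5), we obtain $\sum_{j=1}^t\Phi_n(s_j)\le16F(u)$. For $d(j-1)\le i<dj$ we have $\Phi_n(2^{-i}\sigma)\le2^d\Phi_n(s_j)$. Thus
$$\sum_{0\le i<dt}\Phi_n(2^{-i}\sigma)\le16\,d\,2^dF(u).$$

If $dt\ge L$, this bounds $H_L(\sigma)$. That case includes $r=0$. Otherwise $t<L$ and $r>s_{t+1}$, so $\Psi_M(2^{-dt}\sigma)\le2^d\Psi_M(r)$. Together with the last display, this bounds $H_{dt}(\sigma)$. ∎

**Lemma 3** If $\|y\|_2\le\sigma$, then $y=Az+v$ for some pair with $J(z,v)\le CH(\sigma)$.

**Proof:** Write $y=Az^0$ with $\|z^0\|_1\le C\sqrt n\sigma$, where we may assume $y\ne0$. Consider the random vector that equals $\|z^0\|_1\operatorname{sign}(z^0_i)\chi_i$ with probability $|z^0_i|/\|z^0\|_1$. Let $z$ be the average of $m$ independent copies. By (3),
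$$\mathbb E\|y-Az\|_2^2\le K^2\|z^0\|_1^2/m.$$
For a suitable $m\asymp n$, some outcome has $\|y-Az\|_2\le\sigma/2$. This outcome is $m$-sparse and satisfies $\|z\|_1\le\|z^0\|_1$. Property 1 gives $F(z)\le C\Phi_n(\sigma)$.

Repeat this step on the residual. After $\ell$ steps, the residual has norm at most $2^{-\ell}\sigma$. By subadditivity, the accumulated cost is at most $C\sum_{j<\ell}\Phi_n(2^{-j}\sigma)$.

If $\ell<L$, take the residual as $v$, at cost at most $2\Psi_M(2^{-\ell}\sigma)$. If $\ell=L$, write it as $Az'$ with $z'$ $M$-sparse and $\|z'\|_1\le C\sqrt n\,2^{-L}\sigma$. Then $F(z')\le CH_L(\sigma)$ by Property 1 and (2). In both cases the total is at most $CH_\ell(\sigma)$. Choose the best $\ell$. ∎

*Sufficiency.* Let $Au+v=0$ with $u\ne0$. Apply Lemma 2, deleting the $\lfloor M/2\rfloor$ largest entries of $v$. Each deleted entry has magnitude at least $r/\sqrt M$, so $\Psi_M(r)\le3G(v)$. Hence $H(\sigma)\le CJ(u,v)$. For any $|S|\le k_1$ and $|T|\le k_2$,
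$$J(u_S,v_T)\le2\Phi_{k_1}(\sigma)+2\Psi_{k_2}(\sigma)\le C(\Gamma_1+\Gamma_2)J(u,v).$$
When $C(\Gamma_1+\Gamma_2)\le1/3$, this gives $\tilde\gamma\le1/2$.

*Necessity.* Fix $\sigma>0$. If $k_1\ge1$, choose $x$ with $k_1$ entries $\pm\sigma/\sqrt{k_1}$ and $\|Ax\|_2\le K\sigma$. Exactness and Lemma 3 give
$$\Phi_{k_1}(\sigma)=J(x,0)\le CH(K\sigma)\le CKH(\sigma).$$
If $k_2\ge1$, apply the same argument to $(0,e)$, where $e$ has $k_2$ entries equal to $\sigma/\sqrt{k_2}$. This gives $\Psi_{k_2}(\sigma)\le CH(\sigma)$. ∎

## APPENDIX C
## PROOF OF COROLLARIES 2 AND 3

*Corollary 2.* Put $\alpha=1-p/2$ and $\kappa=\min(1/p,L)=L/\omega$. Then $\Phi_k=(\nu k)^\alpha\sigma^p$ and $\Psi_k=k^\alpha\sigma^p$.

For $\ell<\kappa$ we have $H_\ell\ge\frac12M^\alpha\sigma^p$. For $\ell\ge\kappa$ we have $H_\ell\ge\frac12\kappa(\nu n)^\alpha\sigma^p$. Conversely, $H_0=M^\alpha\sigma^p$ and $H_L\le2\kappa(\nu n)^\alpha\sigma^p$. Since $1\le\kappa^{p/2}\le2$,
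$$H(\sigma)\asymp\big(M\min(1,\nu/\omega)\big)^\alpha\sigma^p .$$
Thus $\Gamma_1+\Gamma_2\asymp(M_*/M)^\alpha$ with $1/2\le\alpha\le1$, and Theorem 1 applies. ∎

*Corollary 3.* Item 1 is Corollary 1, because $Lf_{\eta_2}(t/\sqrt L)=\sqrt L\,f_{\eta_2/\sqrt L}(t)$.

For item 2, Theorem 1 and Property 1 give $\epsilon\Phi_n\le CH_0=C\Psi_M$ and $\epsilon\Psi_M\le CH_L$. Put $a=\lambda/\sqrt L$ and $\theta=\sqrt L\eta_1/\eta_2$, and substitute $\sigma=\sqrt M\,t/\eta_2$. Using $\sum_{j\ge0}f_1(2^{-j}t)\le C\ln(1+t)$, we obtain for all $t>0$
$$\frac a\theta f_1(\theta t)\le\frac C\epsilon f_1(t),\qquad f_1(t)\le\frac{Ca}{\epsilon\theta}\ln(1+\theta t).$$
Letting $t\to0$ bounds $a$ from above and below. Letting $t\to\infty$ in the first inequality bounds $\theta$ from below. Taking $t=1$ in the second bounds $\theta/\ln(1+\theta)$, and hence $\theta$, from above. ∎

## APPENDIX D
## PROOF OF THEOREM 2 AND COROLLARY 4

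### A. Necessity

Suppose $2k_2\ge M$. Split the first column as $a=a_T+a_{T^c}$ with both parts $k_2$-sparse. Then $(\chi_1,-a_T)$ and $(0,a_{T^c})$ have the same measurements, contradicting exactness. Hence $k_2<M/2$. Also $2k_1\le M$, because any $M+1$ columns are dependent.

Write $k=k_1$ and $R=k/n$. Fix $\sigma>0$ and $0\le\ell\le L$. We must prove
$$\Phi_k(\sigma)\le CH_\ell(\sigma). \tag{6}$$
Put $s=\sigma/\sqrt k$.

If $\ell=0$, choose $x$ with $k$ entries $\pm s$ and $\|Ax\|_2\le\sigma$. Comparing $(x,0)$ with $(0,Ax)$ gives $\Phi_k(\sigma)\le2\Psi_M(\sigma)$. If $\ell\ge1$ and $R\le108$, then $\Phi_k\le108\Phi_n\le108H_\ell$.

Assume now that $\ell\ge1$ and $R>108$. Set
$$h=\lfloor k/2\rfloor\ge k/3,\qquad d=\lfloor R/36\rfloor\ge\max(3,R/72),\qquad t=\lceil\ell/d\rceil .$$
By [10, Lemma 2.3], there is a family $\mathcal S$ of at least $(N/4h)^{h/2}$ subsets of $\{1,\dots,N\}$, each of size $h$, whose pairwise intersections have size less than $h/2$. Since $4h\le M$ and $\log_2q\ge L/2$,
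$$|\mathcal S|\ge2^{kL/12}=2^{RM/12}\ge2^{3dM}.$$

Equip the range of $A$ with the norm
$$\|y\|_*=\begin{cases}\|y\|_2/\sigma,&\ell<L,\\ \min\{\|z\|_1:Az=y\}/(ks),&\ell=L.\end{cases}$$
For each $S\in\mathcal S$, choose $x^S$ supported on $S$, with entries $\pm s$ and $\|Ax^S\|_*\le1$.

To each tuple $(S_0,\dots,S_{t-1})\in\mathcal S^t$ assign the point $\sum_{i<t}2^{-di}Ax^{S_i}$. These points lie in a ball of radius $2$ in dimension at most $M$. By comparing volumes, that ball contains at most $(1+4\cdot2^{2dt})^M<2^{3dtM}$ points at mutual distances above $2^{-2dt}$. Hence two distinct tuples give points within $2^{-2dt}$ of each other.

Let $i_0$ be the first position where these tuples differ. Subtract their points and multiply by $2^{di_0}$. This yields
$$Ax=Az+v,\qquad z=\sum_{i=1}^{t-1}2^{-di}z^i,\qquad\|v\|_*\le2^{-dt}\le2^{-\ell}.$$
Here $x=x^S-x^{S'}$ with $S\ne S'$, and each $z^i$ is zero or a difference of two of the chosen vectors.

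The vector $x$ is $k$-sparse, and $F(x)\ge hf(s)\ge\Phi_k(\sigma)/3$. Since $s\le\sigma/\sqrt n$ and $d(t-1)<\ell$, subadditivity and monotonicity give
$$F(z)\le k\sum_{i=1}^{t-1}f(2^{-di}s)\le\frac kd\sum_{0\le j<\ell}f\big(2^{-j}\sigma/\sqrt n\big)\le72H_\ell(\sigma).$$

If $\ell<L$, then $G(v)\le2\Psi_M(2^{-\ell}\sigma)\le2H_\ell(\sigma)$, and we compare $(x,0)$ with $(z,v)$.

If $\ell=L$, then $v=Az'$ for an $M$-sparse $z'$ with $\|z'\|_1\le2^{-L}\sqrt k\,\sigma$. By Property 1 and (2), $F(z')\le2H_L(\sigma)$. We compare $(x,0)$ with $(z+z',0)$.

In either case exactness gives $F(x)\le74H_\ell(\sigma)$, which proves (6). ∎

### B. Sufficiency

Kashin's theorem [17] provides an $M\times\lceil M/2\rceil$ matrix $W$ with orthonormal columns such that $\|v\|_1\ge c_0\sqrt M\|v\|_2$ on its range, where $c_0>0$ is absolute.

For such a $v$, the entries of magnitude below $c_0\|v\|_2/(2\sqrt M)$ contribute at most half of this lower bound. By Cauchy–Schwarz, at least $c_0^2M/4$ entries reach that level. Consequently
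$$G(v)\ge c\,\Psi_M(\|v\|_2). \tag{7}$$

Take $A$ as in Lemma 1, let $A_0$ consist of its first $\lceil M/2\rceil$ rows, and put $A'=WA_0$. Items 3 and 4 of the lemma give the stated rank and column norms.

If $A'u+v=0$, then $v$ lies in the range of $W$ and $\|v\|_2=\|A_0u\|_2$. Apply Lemma 2 with the last $\lfloor M/2\rfloor$ rows deleted. Together with (7), this gives $H(\|u\|_2)\le CJ(u,v)$. Therefore, for $|S|\le k_1$ and $|T|\le k_2$,
$$J(u_S,v_T)\le2\Gamma_1H(\|u\|_2)+2\sqrt{k_2/M}\,\Psi_M(\|v\|_2)\le C\big(\Gamma_1+\sqrt{k_2/M}\big)J(u,v).$$
This gives $\tilde\gamma\le1/2$ when $\Gamma_1$ and $k_2/M$ are small enough. ∎

### C. Corollary 4

Write $\kappa=\kappa(f)\ge1$ and $R=k/n$. By definition, $H_L\ge\kappa\Phi_n$.

Take $A$ as in Lemma 1. If $Au=0$ and $|S|\le k$, Property 1 and Lemma 2 give
$$F(u_S)\le2\max(\sqrt R,R)\,\Phi_n(\|u\|_2)\le\frac{C\max(\sqrt R,R)}{\kappa}F(u).$$
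So $R\le c\kappa$ suffices for recovery.

Conversely, the proof of (6) for $\ell=L$ uses neither $g$ nor the column norms, and its competitor has no outliers. It therefore applies to any matrix recovering all $k$-sparse signals. For $R\ge1$ and $\sigma=s\sqrt k$, it gives
$$Rf(s)\le C\sum_{j<L}f(2^{-j}\sqrt R\,s)\le C\Big(2\sqrt Rf(s)+\sum_{j<L}f(2^{-j}s)\Big).$$
The last step treats the terms with $2^{-j}\sqrt R>1$ separately, using Property 1. Thus $R\le C(2\sqrt R+\kappa)$, and hence $R\le C\kappa$. ∎

## APPENDIX E
## PROOF OF THEOREM 3

Normalize $g(\tau)=1$ and $f(\tau)=w$. In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters.

### A. Recovery for $\Theta<1$

Work on the event of Lemma 1. Let $(x,e)\in\mathcal X$ have supports $S,T$, and let $(\tilde x,\tilde e)$ be feasible with no larger cost. Let $\tilde S,\tilde T$ index the entries of $\tilde x,\tilde e$ of magnitude at least $\tau$. Put $u=\tilde x_{\tilde S^c}$ and $v=\tilde e_{\tilde T^c}$. For large $q$,
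$$J(u,v)+w|\tilde S|+|\tilde T|\le w|S|+|T|. \tag{8}$$
Set $m=|S|+|\tilde S|$ and $m'=|T|+|\tilde T|$. By (8), $w_*m+m'\le\Theta M$. Equivalently,
$$M-m-m'\ge(1-\Theta)M+m/\beta. \tag{9}$$

Let $j=|S\setminus\tilde S|+|T\setminus\tilde T|\le M$. Inequality (8) gives $J(u,v)=O(j)$. On $[0,\tau]$ we have $f(t)\ge wt/\tau$ and $g(t)\ge t/\tau$. Hence $u$ and $v$ have $\ell_1$ norm $O(j)$. Their entries are bounded by $\tau$, so they have $\ell_2$ norm $O(\sqrt j)$. Splitting $u$ into sorted blocks of $M$ entries gives
$$\|Au+v\|_2\le U_M\big(\|u\|_2+\|u\|_1/\sqrt M\big)+\|v\|_2=O(\sqrt{Lj}).$$

The vectors $z=x-\tilde x_{\tilde S}$ and $z'=e-\tilde e_{\tilde T}$ satisfy $Az+z'=Au+v$. Moreover, $z$ is $m$-sparse and $z'$ vanishes outside $T\cup\tilde T$. Apply item 2 of Lemma 1 with these rows deleted. Since $m\ln(3NU_m/m)\le m\ln q+o(M\ln q)$ uniformly in $m$, inequality (9) yields
$$\|z\|_2\le q^{\beta_0+o(1)}\sqrt j,\qquad\beta_0=\frac1{1-\Theta+1/\beta}<\beta .$$
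The same bound holds for $z'$, because $\|z'\|_2\le U_M\|z\|_2+O(\sqrt{Lj})$.

On the other hand, $(z,z')$ has at least $j$ entries of magnitude at least $q^\beta$. For large $q$ this forces $j=0$. The bounds above then show that $u,v,z,z'$ all vanish, so $(\tilde x,\tilde e)=(x,e)$. ∎

### B. A Nearly Dependent Set of Columns

**Lemma 4** Let $B$ be an $M'\times N$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, where $M'\le M$. Suppose $M,q\to\infty$, $m/M\to\mu_1>0$ and $M'/M\to1-\mu_2>\mu_1$. Fix
$$0<\beta'<\frac{\mu_1}{1-\mu_1-\mu_2}.$$
With probability tending to $1$, there is a vector $u$ with exactly $m$ nonzero entries, all of magnitude in $[1,2]$, such that $\|Bu\|_2\le q^{-\beta'}\|u\|_2$.

**Proof:** Form $m$ disjoint groups of $Q=\lfloor N/m\rfloor\ge q/2$ coordinates. Draw $u$ by choosing, independently in each group, a uniform position, a uniform sign and a uniform magnitude in $[1,2]$. Put $\delta=q^{-\beta'}$ and
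$$X=\mathbb P\big(\|Bu\|_2\le\delta\|u\|_2\ \big|\ B\big).$$
Since $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$, it suffices to show that this ratio tends to $1$.

Let $Y\sim\mathcal N(0,I_{M'}/M)$ and $p_0=\mathbb P(\|Y\|_2\le\delta)=\mathbb EX$. The density of $Y$ decreases radially, so $\mathbb P(\|Y\|_2\le a\delta)\le a^{M'}p_0$ for $a\ge1$. As $\mathbb P(\|Y\|_2\le2)\ge3/4$, it follows that $p_0\ge(\delta/4)^{M'}$.

Let $u'$ be an independent copy of $u$, at angle $\phi$ to $u$. Given $u,u'$ and $Bu$, the vector $Bu'/\|u'\|_2$ is distributed as a translate of $Y\sin\phi$. A ball has the largest Gaussian measure when it is centered. So this vector has norm at most $\delta$ with conditional probability at most $\min\{1,(\sin\phi)^{-M'}p_0\}$. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\mathbb E\big[\max(\sin\phi,\delta/4)^{-M'}\big]. \tag{10}$$

Let $D$ count the groups in which $u$ and $u'$ use the same position. Then $\mathbb P(D\ge j)\le2^mQ^{-j}$. Fix $0<\epsilon<\mu_1/64$ so small that
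$$(1-\epsilon)\mu_1>\beta'(1-\mu_1-\mu_2). \tag{11}$$
We split the expectation in (10) into three ranges.

*Range $D\le\epsilon m$.* Given the positions and magnitudes, $\cos\phi=\sum_{i\le D}\pm c_i$ with independent signs and $0\le c_i\le4/m$. Thus $|\cos\phi|\le1/2$, and $(\sin\phi)^{-M'}\le\exp(M\cos^2\phi)$. With $Z$ standard normal, averaging over the signs gives
$$\mathbb E\exp(M\cos^2\phi)=\mathbb E_Z\prod_i\cosh(\sqrt{2M}Zc_i)\le\Big(1-2M\sum_ic_i^2\Big)^{-1/2}.$$
This range contributes at most $(1-32\epsilon M/m)^{-1/2}$.

*Range $\epsilon m<D\le(1-\epsilon)m$.* At least $\epsilon m$ nonzero entries of $u'$ lie outside the support of $u$, so $\sin^2\phi\ge\epsilon/4$. The contribution is at most $(4/\epsilon)^{M/2}2^mQ^{-\epsilon m}$, which tends to $0$.

*Range $D>(1-\epsilon)m$.* Let $\phi_0$ be the angle between the two magnitude vectors in $[1,2]^m$. It is independent of $D$, and $\sin\phi\ge\sin\phi_0$.

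Given the first magnitude vector, the event $\sin\phi_0\le a$ confines the second to a cylinder of length $2\sqrt m$ and radius $2a\sqrt m$. Its probability is therefore at most $C^ma^{m-1}$. Summing over the dyadic scales $a=2^i\delta/4$ gives
$$\mathbb E\big[\max(\sin\phi_0,\delta/4)^{-M'}\big]\le C^M\delta^{-(M'-m+1)}.$$
The contribution is at most $C^MQ^{-(1-\epsilon)m}q^{\beta'(M'-m+1)}$, which tends to $0$ by (11).

The upper limit of (10) is thus at most $(1-32\epsilon/\mu_1)^{-1/2}$. Let $\epsilon\to0$. ∎

### C. Failure for $\Theta>1$

Scaling $(\rho_1,\rho_2)$ down shrinks $\mathcal X$ and scales $\Theta$ by the same factor. We may therefore assume $1<\Theta<1+\rho_1/\beta$.

Put $V=w\rho_1+\rho_2$. For $0<\zeta<1$, define
$$(\mu_1,\mu_2)=\begin{cases}(\rho_1+\zeta V/w,\ \rho_2),&w\le w_*,\\ (\rho_1,\ \rho_2+\zeta V),&w>w_*.\end{cases}$$
Choose $\zeta$ close enough to $1$ that $1<w_*\mu_1+\mu_2<\Theta$. Then $0<1-\mu_1-\mu_2<\mu_1/\beta$. We can therefore fix
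$$\beta<\beta''<\beta'<\frac{\mu_1}{1-\mu_1-\mu_2}.$$

Let $T_0$ be the first $\lceil\mu_2M\rceil$ rows, and let $B$ consist of the other rows of $A$. Take $u$ from Lemma 4 with $m=\lceil\mu_1M\rceil$, choosing it independently of the rows in $T_0$. Set $\bar u=q^{\beta''}u$ and $\bar v=-A\bar u$. By Property 1 and the continuity of $g$ at $0$,
$$G(\bar v_{T_0^c})\le2M\,g(2q^{\beta''-\beta'})=o(M).$$

Given $u$, the entries of $\bar v$ on $T_0$ are independent centered Gaussians with standard deviation at least $\sqrt{\mu_1}\,q^{\beta''}$. With probability tending to $1$, all but $o(M)$ of them have magnitude at least $q^\beta$.

Let $x$ retain $\lfloor\rho_1M\rfloor$ nonzero entries of $\bar u$. Let $e$ retain as many of these large entries of $\bar v$ as possible, up to $\lfloor\rho_2M\rfloor$. Then $(x,e)\in\mathcal X$ and $J(x,e)=(V-o(1))M$.

The pair $(x-\bar u,\,e-\bar v)$ has the same measurements. Its cost is at most
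$$\big(w(\mu_1-\rho_1)+\mu_2-\rho_2+o(1)\big)M=(\zeta V+o(1))M.$$
Since $\zeta<1$, the pair $(x,e)$ is not a minimizer. ∎
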